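\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Optimal Consensus without the Intersection Assumption:\\ Sharp Rates and Error Bounds over Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the continuous-time multi-agent system of Shi, Johansson and Hong, in which every node averages with its neighbors and moves toward its own closed convex set in $\R^m$. They proved asymptotic optimal consensus over uniformly jointly strongly connected graphs when the sets have a nonempty bounded intersection. We remove the assumption on the intersection and make the conclusion quantitative. For arbitrary sets, the residual (disagreement plus infeasibility) never grows by more than a factor $C^m$, where $C$ depends only on the network. If the sets intersect, the residual is $o(t^{-1/2})$, with no regularity condition and no time averaging. If they do not, the system solves the minimax distance problem asymptotically up to the factor $C^m$. The exponent $1/2$, the exponential dependence on $m$ and the connectivity condition are all sharp. We also settle the suboptimal convergence conjecture of Shi, Johansson and Hong: for convex costs it holds if the optimal set is bounded or the local sets are polyhedral, and it fails in general.
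\end{abstract}

{\bf Keywords:} Multi-agent systems, Optimal consensus, Convergence rate, Inconsistent feasibility problems, Switching directed graphs

\section{Introduction}

Coordination over a network whose links change with time is a central subject of multi-agent control. The model problem is consensus, and its solvability is governed by the connectivity of the graph accumulated over time. For directed links one usually asks for connectivity on every window of a fixed length, while reciprocal links allow the windows to grow \cite{jad,mor,ht}.

In distributed optimization the agreed value must also be optimal. When the local costs have a common minimizer, this amounts to finding a point in the intersection of convex sets $X_1,\dots,X_N$, each known to one node. Nedi\'c, Ozdaglar and Parrilo \cite{nop} gave a discrete-time algorithm for this task. Shi, Johansson and Hong \cite{sjh} introduced a flow which adds a projection term to a consensus term. Their main theorem for directed graphs gives optimal consensus under uniform joint strong connectivity, provided that the intersection is nonempty and bounded. Proskurnikov and Cao \cite{pc} removed the dwell time and the lower bound on the weights, and included cut-balanced graphs. Convergence has also been proved for gradient terms \cite{spj}, for affine sets with unbounded intersection \cite{sah}, and for paracontractions in discrete time \cite{fm,pcc}. A recent account of such flows is \cite{ws}.

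These results leave two questions open. The first is the speed of convergence. The rates known to us for switching directed graphs rely on affine structure or on regularity of the intersection, and their constants depend on the sets \cite{sah,nl}. The second is what happens when the sets do not meet. On a fixed graph, exact optimal consensus is then impossible \cite{spj}. Approximate solutions have been obtained on fixed undirected graphs and, for affine sets, on switching balanced graphs under further conditions \cite{spj,sah}. Bounded sets and time-varying step sizes are treated in \cite{lhw}. For the general case, it was conjectured in \cite[Remark 3.9]{sjh} that the agents end up within a distance of the optimal set that is independent of the initial state.

In this paper both questions are answered by one estimate for the unmodified flow. Let $R(t)$ be the diameter of the agents' states plus the largest distance from an agent to its own set. We prove that
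\[
R(t)\le C^m\inf_{z\in\R^m}\Big(\max_i \operatorname{dist}(z,X_i)+\frac{\max_i|x_i(0)-z|}{\sqrt{1+t}}\Big)
\]
for all nonempty closed convex sets and all $t$, with $C$ determined by the network alone. For fixed symmetric weights the system is a gradient flow, and such a bound is classical and free of the dimension. Switching changes this: we show that a factor exponential in $m$ is unavoidable already for three agents with affine sets.

Two ingredients of the proof are borrowed. Quadratic Lyapunov functions weighted by absolute probabilities come from \cite{tn,nl}. The use of earlier states as comparison points comes from last-iterate analyses of subgradient methods \cite{sz,zg}. Closest in spirit is the theorem of Beretta, Cesari, Colomboni and Paudice \cite{bccp} that, in fixed dimension, the last iterate of the centralized subgradient method loses no logarithmic factor. Our main step shows that a large increase of the residual would produce more almost obtuse vectors than $\R^m$ can hold.

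Section 2 collects background material, and Section 3 states the model and the results. The upper bounds and the conjecture are treated in Section 4, and sharpness in Section 5. Section 6 concludes. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}

This section fixes notation for graphs and recalls the facts from convex analysis that we use.

\vspace{2mm}

A time-varying weighted digraph $\mathcal G(t)$ on $\V=\{1,\dots,N\}$, $N\ge2$, is given by a nonnegative matrix $A(t)=(a_{ij}(t))$ with zero diagonal, where $a_{ij}(t)$ is the weight of the arc from $j$ to $i$. Its Laplacian is defined by $(L(t)\xi)_i=\sum_j a_{ij}(t)(\xi_i-\xi_j)$. Following \cite{sah}, we call $(j,i)$ a {\it $\delta$-arc} of an interval $I$ if $\int_I a_{ij}\ge\delta$.

\vspace{2mm}

For a nonempty closed convex set $K\subseteq\R^m$, let $P_K$ be the projector onto $K$ and $|x|_K=|x-P_K(x)|$ the Euclidean distance to $K$. Both maps are $1$-Lipschitz. The function $|x|_K^2$ is convex with gradient $2(x-P_K(x))$, so
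\begin{equation}\label{cvx}
2\langle x-y,P_K(x)-x\rangle\le |y|_K^2-|x|_K^2,\qquad x,y\in\R^m .
\end{equation}
The {\it recession cone} of $K$ is $\rec K=\{d: K+d\subseteq K\}$. The next lemma is contained in \cite[Theorems 8.2 and 8.6]{rock}.

\begin{lem}\label{lrec}
(i) If $z_k\in K$, $\lambda_k\to\infty$ and $z_k/\lambda_k\to d$, then $d\in\rec K$.

(ii) If $K$ is the set of minimizers of a convex function $f:\R^m\to\R$ and $d\in\rec K$, then $f(z+d)\le f(z)$ for all $z\in\R^m$.
\end{lem}

We also use Hoffman's error bound \cite{hof}.

\begin{lem}\label{lhof}
For each matrix $H$ there is a constant $c_H$ such that the cone $K=\{d:Hd\le0\}$ satisfies $|z|_K\le c_H|(Hz)_+|$ for all $z$, where $(\cdot)_+$ is the componentwise positive part.
\end{lem}

Finally, let $Q$ be convex and $C^1$, and let $\dot x=-\frac12\nabla Q(x)$ on $[s,s+\tau]$. Then $Q(x(t))$ is nonincreasing, and $\frac{d}{dt}|x-\hat x|^2\le Q(\hat x)-Q(x)$ for every fixed $\hat x$. Integration gives the classical inequality
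\begin{equation}\label{gf}
Q(x(s+\tau))\le Q(\hat x)+|x(s)-\hat x|^2/\tau .
\end{equation}

\section{Problem Formulation and Main Results}

We now describe the optimization problem and the flow, define the quantity to be estimated, and state the theorems.

\subsection{Multi-agent Model}

Agent $i\in\V$ has a state $x_i\in\R^m$ and a cost $f_i:\R^m\to\R$ whose set of minimizers is $X_i$. We write
\[
P_i=P_{X_i},\qquad X_0=\bigcap_{i=1}^N X_i,\qquad X_\ast=\arg\min\sum_{i=1}^N f_i .
\]
If $X_0\ne\emptyset$, then $X_\ast=X_0$. There are two standing assumptions.

\medskip
\noindent{\bf A1} {\it (Convexity)} Each $X_i$ is nonempty, closed and convex.

\noindent{\bf A2} {\it (Bounded Weights)} The functions $a_{ij}:[0,\infty)\to[0,a^\ast]$ are measurable.
\medskip

Nothing is assumed about $X_0$. Connectivity is understood in the integral sense of \cite{pc,sah}.

\begin{defn}
Let $T,\delta>0$. The graph $\mathcal G(t)$ is $(T,\delta)$-UJSC (uniformly jointly strongly connected) if, for every $t\ge0$, the $\delta$-arcs of $[t,t+T]$ form a strongly connected digraph on $\V$. It is UJSC if this holds for some $T$ and $\delta$.
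\end{defn}

The inconsistency of the sets is measured by
\[
r(z)=\max_{i\in\V}|z|_{X_i},\qquad r_\ast=\inf_{z\in\R^m}r(z).
\]
Thus $X_0\neq\emptyset$ exactly when $r_\ast=0$ and the infimum is attained.

\subsection{Distributed Control}

The closed-loop system of \cite{sjh} is
\begin{equation}\label{sys}
\dot x_i=\sum_{j=1}^N a_{ij}(t)(x_j-x_i)+P_i(x_i)-x_i,\qquad i\in\V .
\end{equation}
The right-hand side is globally Lipschitz in $x$, so each initial state determines a unique absolutely continuous solution on $[0,\infty)$. Differential relations are understood almost everywhere.

\begin{remark}\label{rmodel}
In \cite{sjh} the graph switches with a dwell time $\tau_D$, and the arcs present have weights $a_{ij}(x,t)\in[a_\ast,a^\ast]$ with $a_\ast>0$. Evaluating the weights along a solution, and setting them to zero on absent arcs, gives (\ref{sys}). If the joint graph of every interval of length $T_0$ is strongly connected, the resulting graph is $(T_0+2\tau_D,a_\ast\tau_D)$-UJSC. These parameters do not depend on the solution, so our upper bounds cover that model.
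\end{remark}

\begin{defn}
The residual of a trajectory of (\ref{sys}) is
\[
R(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|+\max_{i\in\V}|x_i(t)|_{X_i}.
\]
The trajectory reaches a consensus if the first term tends to zero.
\end{defn}

By the triangle inequality,
\begin{equation}\label{hull}
r_\ast\le r(y)\le R(t)\quad\text{for every $y$ in the convex hull of } x_1(t),\dots,x_N(t).
\end{equation}
In particular, $R(t)$ bounds the distance from every agent to every set. We put $\Delta(z)=\max_i|x_i(0)-z|$.

\subsection{Main Results}

Our main theorem is the following.

\begin{thm}\label{main}
Let $\mathcal G(t)$ be $(T,\delta)$-UJSC. There is a constant $C$, depending only on $N,a^\ast,T,\delta$, such that the following hold for every $m$, all sets satisfying A1, and every trajectory of (\ref{sys}).

(i) $R(t)\le C^mR(s)$ whenever $0\le s\le t$.

(ii) For all $t\ge0$,
\begin{equation}\label{est}
r_\ast\le R(t)\le C^m\inf_{z\in\R^m}\Big(r(z)+\frac{\Delta(z)}{\sqrt{1+t}}\Big).
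\end{equation}
In particular, $\limsup_{t\to\infty}R(t)\le C^mr_\ast$.

(iii) If $X_0\ne\emptyset$, all agents converge to one point of $X_0$, and $R(t)=o(t^{-1/2})$.

(iv) The trajectory reaches a consensus if and only if $r_\ast=0$.
\end{thm}

By Remark \ref{rmodel}, part (iii) contains Theorem 3.1 of \cite{sjh}. Convergence statements of this kind are known \cite{pc,spj,sah}, and the new assertion in (iii) is the rate. The next theorem shows that (\ref{est}) is sharp in three respects.

\begin{thm}\label{sharp}
(i) Let $m\ge2$ and $\theta_m=3^{\lfloor m/2\rfloor}/24$. Each of the following occurs for three agents with affine sets and symmetric weights, where $a^\ast=1$ and the graph is $(1,2^{-11})$-UJSC:
\begin{itemize}
\item[(a)] $X_0=\{z\}$ and $R(t)\ge\theta_m\Delta(z)/\sqrt t>0$ at some time $t\ge1$;
\item[(b)] $r_\ast>0$ and $\limsup_{t\to\infty}R(t)\ge\theta_m r_\ast$.
\end{itemize}

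(ii) For every $\alpha>1/2$ there is a system of two agents in $\R^2$, with unit weights and $X_0=\{0\}$, that has a trajectory with $t^\alpha R(t)\to\infty$.

(iii) Fix $m$ and weights satisfying A2. Suppose that there is a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$ such that
\[
R(t_0+t)\le\omega(t)\max_i|x_i(t_0)-z|
\]
for all $t_0,t\ge0$, all compact convex sets with a common point $z$, and all trajectories. Then $\mathcal G(t)$ is UJSC.
\end{thm}

The conjecture in \cite[Remark 3.9]{sjh} is that, for UJSC graphs and without the intersection assumption, some constant $B$ independent of the initial state satisfies
\begin{equation}\label{conj}
\limsup_{t\to\infty}|x_i(t)|_{X_\ast}\le B,\qquad i\in\V .
\end{equation}

\begin{thm}\label{subopt}
Let the $f_i$ be convex with $X_\ast\ne\emptyset$, and let $\mathcal G(t)$ be $(T,\delta)$-UJSC. If $X_\ast$ is bounded, or if all $X_i$ are polyhedra, then (\ref{conj}) holds with $B$ depending only on the costs and on $N,a^\ast,T,\delta$. If neither condition is imposed, (\ref{conj}) can fail, even for $f_i=\frac12|\cdot|_{X_i}^2$ on a fixed undirected graph.
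\end{thm}

\begin{remark}\label{rijc}
For bidirectional graphs, \cite[Theorem 3.2]{sjh} requires only that the joint graph of each $[t,\infty)$ be connected. Without the intersection assumption, this does not even keep $R$ bounded. In the plane take $X_1=\{(a,b):b\ge e^{-a}\}$, $X_2=\{(a,b):b\le0\}$ and $X_3=\{0\}$. The first two sets are disjoint and at distance zero. If only the edge $\{1,2\}$ is active, Theorem \ref{main}(ii) applied to these two agents therefore forces $|x_1(t)|\to\infty$. Alternating sufficiently long phases of this kind with unit phases of the complete graph gives $\limsup R(t)=\infty$.
\end{remark}

\section{Optimal and Suboptimal Convergence}

This section proves Theorems \ref{main} and \ref{subopt}. We derive an energy inequality for an arbitrary reference point, deduce that the residual is almost monotone, and then draw the consequences. Throughout, $\mathcal G(t)$ is $(T,\delta)$-UJSC, and
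\[
\kappa=(N-1)a^\ast,\qquad p=\big(e^{-\kappa T}\min\{1,\delta\}\big)^{N-1}.
\]

\subsection{Weighted Distance Function}

The first lemma is a standard fact on absolute probabilities. We include its proof.

\begin{lem}\label{lpi}
There is an absolutely continuous $\pi:[0,\infty)\to\R^N$ with $\dot\pi^\top=\pi^\top L(t)$, $\sum_i\pi_i(t)=1$, and $\pi_i(t)\ge p$ for all $i$ and $t$.
\end{lem}

\pf Let $\Phi(t,s)$, $t\ge s$, be the transition matrix of $\dot\xi=-L(t)\xi$. Its rows sum to one. Since $\kappa I-L(t)\ge A(t)\ge0$ entrywise, the Peano--Baker series gives
\[
\Phi(t,s)\ge e^{-\kappa(t-s)}\Big(I+\int_s^tA\Big).
\]
In each window of length $T$, some $\delta$-arc leaves any given nonempty proper subset of $\V$. Hence every node reaches every other within $N-1$ consecutive windows, using at most one $\delta$-arc in each. All entries of $\Phi(t+(N-1)T,t)$ are therefore at least $p$.

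For an integer $n$, the row vector $N^{-1}\mathbf 1^\top\Phi(n,t)$ solves the required equation on $[0,n]$. It is a probability vector, and its entries are at least $p$ when $t\le n-(N-1)T$. Take a subsequence along which the values at $t=0$ converge. The corresponding solutions converge locally uniformly to the desired $\pi^\top$. \epf

Define $\bar x(t)=\sum_i\pi_i(t)x_i(t)$ and $D(t)=\sum_i\pi_i(t)|x_i(t)-\bar x(t)|^2$, and put
\begin{align*}
V(t,y)&=\sum_i\pi_i(t)|x_i(t)-y|^2=|y-\bar x(t)|^2+D(t),\\
w(t)&=\sum_i\pi_i(t)\Big(\sum_ja_{ij}(t)|x_j(t)-x_i(t)|^2+|x_i(t)|_{X_i}^2\Big).
\end{align*}
By the definition of $R$ and by (\ref{hull}),
\begin{equation}\label{DR}
D(t)\le R(t)^2,\qquad r(\bar x(t))\le R(t).
\end{equation}

\begin{lem}\label{len}
For every $y\in\R^m$, $\frac{d}{dt}V(t,y)\le r(y)^2-w(t)$.
\end{lem}

\pf Let $\xi_i=|x_i-y|^2$. Since $2\langle x_i-y,x_j-x_i\rangle=\xi_j-\xi_i-|x_j-x_i|^2$, inequality (\ref{cvx}) gives
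\[
\dot\xi_i\le-(L\xi)_i-\sum_ja_{ij}|x_j-x_i|^2-|x_i|_{X_i}^2+r(y)^2 .
\]
Multiply by $\pi_i$, sum over $i$, and add $\dot\pi^\top\xi=\pi^\top L\xi$. \epf

\begin{lem}\label{lobs}
For all $t\ge0$, $R(t+T)^2\le\gamma\int_t^{t+T}w$, where
\[
\gamma=p^{-1}\Big((N-1)\delta^{-1/2}+T^{-1/2}+(2N-1)\sqrt{(\kappa+1)T}\Big)^2 .
\]
\end{lem}

\pf Let $I=[t,t+T]$ and $W=\int_Iw$. The Cauchy--Schwarz inequality applied to (\ref{sys}) gives $|\dot x_i|^2\le(\kappa+1)w/p$. So any two positions of an agent during $I$ differ by at most $\mu=\sqrt{(\kappa+1)TW/p}$.

If $(j,i)$ is a $\delta$-arc of $I$, then $p\delta\min_I|x_j-x_i|^2\le W$, and hence $|x_j-x_i|\le\sqrt{W/(p\delta)}+2\mu$ throughout $I$. Likewise $pT\min_I|x_i|_{X_i}^2\le W$, and hence $|x_i|_{X_i}\le\sqrt{W/(pT)}+\mu$ throughout $I$. Any two nodes are joined by a path of at most $N-1$ $\delta$-arcs, and the bound follows. \epf

Together, Lemmas \ref{len} and \ref{lobs} give
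\begin{equation}\label{step}
V(t+T,y)+\gamma^{-1}R(t+T)^2\le V(t,y)+T\,r(y)^2,\qquad t\ge0,\ y\in\R^m .
\end{equation}

\subsection{Almost Monotonicity}

For a single reference point $y$, inequality (\ref{step}) controls only time averages of $R^2$. The next lemma turns it into a bound at every time. It is the only place where the dimension enters the constant, and its proof is in the Appendix.

\begin{lem}\label{key}
Let $\beta\ge1$ and $F:\R^m\to[0,\infty)$. For $0\le l\le n$, let $y_l\in\R^m$, $D_l\ge0$, $\rho_l\ge0$ and $V_l(y)=|y-y_l|^2+D_l$. Suppose that
\begin{align}
V_l(y)+\rho_l&\le V_{l-1}(y)+F(y), && 1\le l\le n,\ y\in\R^m,\label{ka}\\
\max\{D_l,F(y_l)\}&\le\beta\rho_l, && 0\le l\le n.\label{kb}
\end{align}
Let $q$ be the least integer with $(1+\frac1{8\beta})^{q-1}\ge128\beta$. Then $\rho_n\le(2\beta)^{6qm}\rho_0$.
\end{lem}

\begin{prop}\label{pmono}
There is $C_1=C_1(N,a^\ast,T,\delta)$ such that $R(t)\le C_1^mR(s)$ for $0\le s\le t$.
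\end{prop}

\pf Let $n=\lfloor(t-s)/T\rfloor$ and $t_l=s+lT$. By (\ref{DR}) and (\ref{step}), Lemma \ref{key} applies with
\[
y_l=\bar x(t_l),\quad D_l=D(t_l),\quad\rho_l=R(t_l)^2/\gamma,\quad F=Tr^2,\quad\beta=\max\{1,\gamma,T\gamma\}.
\]
It gives $R(t_n)\le(2\beta)^{3qm}R(s)$. Moreover, (\ref{sys}) implies
\begin{equation}\label{speed}
|\dot x_i|\le(\kappa+1)R,\qquad i\in\V .
\end{equation}
So $R$ is locally Lipschitz with $\dot R\le3(\kappa+1)R$, and $R(t)\le e^{3(\kappa+1)T}R(t_n)$. We may take $C_1=e^{3(\kappa+1)T}(2\beta)^{3q}$. \epf

\subsection{Convergence Rate and Consensus}

\begin{prop}\label{prate}
Inequality (\ref{est}) holds with $C=C_1\max\{3,\sqrt\gamma\}\sqrt{1+2T}$. If $X_0\ne\emptyset$, then $R(t)=o(t^{-1/2})$ and all agents converge to one point of $X_0$.
\end{prop}

\pf The lower bound is (\ref{hull}). Fix $z\in\R^m$. For $t<T$, the upper bound follows from $R(t)\le C_1^mR(0)\le C_1^m(r(z)+3\Delta(z))$. For $t\ge T$, put $n=\lfloor t/T\rfloor$. Summing (\ref{step}) gives
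\begin{equation}\label{sum}
\sum_{l=1}^nR(lT)^2\le\gamma\big(\Delta(z)^2+nT\,r(z)^2\big).
\end{equation}
By Proposition \ref{pmono}, each term on the left is at least $C_1^{-2m}R(t)^2$. Since $1+t\le(1+2T)n$, we obtain (\ref{est}).

Now let $z\in X_0$. Then $\sum_lR(lT)^2<\infty$ by (\ref{sum}), and so
\[
\frac n2R(t)^2\le C_1^{2m}\sum_{n/2<l\le n}R(lT)^2\to0\qquad(t\to\infty).
\]
This is the asserted rate. By Lemma \ref{len}, $V(t,z)$ is nonincreasing for every $z\in X_0$. Hence $\bar x(t)$ is bounded and has a limit point $x_\infty$, which lies in $X_0$ by (\ref{DR}). The nonincreasing function $V(t,x_\infty)=|\bar x(t)-x_\infty|^2+D(t)$ tends to zero along a sequence of times, and therefore tends to zero. Since $\pi_i\ge p$, each $x_i(t)$ converges to $x_\infty$. \epf

\begin{prop}\label{pcons}
A trajectory of (\ref{sys}) reaches a consensus if and only if $r_\ast=0$.
\end{prop}

\pf If $r_\ast=0$, then $R(t)\to0$ by (\ref{est}). Conversely, suppose that a consensus is reached. Fix $j$ and let $h(t)=P_1(x_1(t))-P_j(x_j(t))$. By Proposition \ref{pmono} and (\ref{speed}), $h$ is Lipschitz on $[0,\infty)$, with constant $\ell$, say. System (\ref{sys}) gives $\frac d{dt}(x_1-x_j)=h(t)+o(1)$. Thus $\int_t^{t+\tau}h\to0$ for each fixed $\tau>0$, which implies $\limsup|h(t)|\le\ell\tau/2$. Hence $h(t)\to0$. As this holds for every $j$, we get $r(P_1(x_1(t)))\to0$, so $r_\ast=0$. \epf

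Propositions \ref{pmono}--\ref{pcons} prove Theorem \ref{main}.

\begin{remark}
We have $\dot{\bar x}=\sum_i\pi_i(P_i(x_i)-x_i)$. If all the vectors $P_i(z)-z$ lie in a subspace of dimension $m'\ge1$, then $\bar x$ stays in a translate of it, and Lemma \ref{key} can be applied there. So $m$ can be replaced by $m'$. When each agent holds one linear equation or inequality, $m'\le N$, and the constant depends neither on the ambient dimension nor on the conditioning of the system.
\end{remark}

\begin{remark}
Let each $f_i$ be convex with $1$-Lipschitz gradient, and replace $P_i(x_i)-x_i$ in (\ref{sys}) by $-\nabla f_i(x_i)$. The function $g_i=\sqrt{2(f_i-\min f_i)}$ vanishes exactly on $X_i$, is $1$-Lipschitz, and satisfies $|\nabla f_i|\le g_i$ and $2\langle y-x,\nabla f_i(x)\rangle\le g_i(y)^2-g_i(x)^2$. These are the only properties of $|\cdot|_{X_i}$ used for Theorem \ref{main}(i)--(iii). Those statements therefore hold with $g_i$ in place of $|\cdot|_{X_i}$. In particular, if $X_0\ne\emptyset$, the optimality gap of $\sum_jf_j$ is $o(1/t)$ at every agent.
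\end{remark}

\subsection{Distance to the Optimal Set}

\noindent{\it Proof of Theorem \ref{subopt}.} By (\ref{hull}) and (\ref{est}), every agent eventually remains in
\[
\Omega=\{z:r(z)\le C^mr_\ast+1\},
\]
a set that does not depend on the initial state. It suffices to bound $|z|_{X_\ast}$ on $\Omega$. Let $K=\bigcap_i\rec X_i$ and fix $z_\ast\in X_\ast$. Lemma \ref{lrec}(ii) gives $z_\ast+K\subseteq X_\ast$.

\medskip
\noindent{\it Bounded Case:} Here $K=\{0\}$. If $\Omega$ were unbounded, it would contain points $z_k$ with $|z_k|\to\infty$ and $z_k/|z_k|\to d\ne0$. Since $|z_k-P_i(z_k)|$ is bounded, also $P_i(z_k)/|z_k|\to d$ for each $i$. Lemma \ref{lrec}(i) then gives $d\in K$, a contradiction. So $\Omega$ is bounded.

\medskip
\noindent{\it Polyhedral Case:} Write $X_i=\{z:H_iz\le b_i\}$ and stack the $H_i$ into one matrix $H$, so that $K=\{d:Hd\le0\}$. Each component of $H(z-z_\ast)$ is bounded above on $\Omega$. By Lemma \ref{lhof}, $|z|_{X_\ast}\le|z-z_\ast|_K$ is bounded on $\Omega$.

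\medskip
\noindent{\it Counterexample:} In $\R^3$, with coordinates $(a,b,c)$, let
\[
X_1=\{c=1\},\qquad X_2=\{c=-1\},\qquad X_3=\{a\ge0,\ c\ge0,\ b^2\le ac\},
\]
and $f_i=\frac12|\cdot|_{X_i}^2$. The set $X_3$ is the cone of positive semidefinite $2\times2$ matrices, so it is closed and convex. Since $\sum_if_i=1+c^2+f_3$, we have $X_\ast=\{(a,0,0):a\ge0\}$. Take the undirected edges $\{1,2\}$ and $\{1,3\}$ with unit weights. For every $b\in\R$, the state
\[
x_1=x_3=(3b^2,b,\tfrac13),\qquad x_2=(3b^2,b,-\tfrac13)
\]
is an equilibrium of (\ref{sys}), and $|x_i|_{X_\ast}\ge|b|$. Thus no $B$ satisfies (\ref{conj}) for all initial states. \epf

\section{Sharpness}

This section proves the three parts of Theorem \ref{sharp}.

\subsection{Dependence on the Dimension}

We build coordinates that relax on widely separated time scales. The weights are switched so that each coordinate, from the slowest to the fastest, becomes at least three times as large as the one before it.

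It is enough to treat $m=2n+2$ with $n\ge0$, since an example can be embedded in a hyperplane of $\R^{m+1}$. Write points as $(u,v)$, with $u=(u^0,\dots,u^n)$ and $v=(v^1,\dots,v^{n+1})$. Define a square matrix $M$, acting on $y=(y^0,\dots,y^n)$, by
\[
(My)^k=y^k-4y^{k-1},\qquad 1\le k\le n+1,\quad\text{with } y^{n+1}=0 .
\]
It is invertible, and $\|M\|\le5$. Let $M_1$ keep the odd rows of $M$ and $M_2$ the even rows, the other rows being set to zero. Let $M_3=0$. For small $\varepsilon>0$, put
\[
S=\operatorname{diag}(s_0,\dots,s_n),\qquad s_k=\varepsilon^{n+1-k}\ \ (1\le k\le n),\qquad s_0\in\{0,\varepsilon^{n+1}\}.
\]
With $e_0=(1,0,\dots,0)$ and $Y(u)=e_0+Su$, define
\[
X_i=\{(u,v):v=M_iY(u)\},\qquad i=1,2,3 .
\]

The graph has the undirected edges $\{1,3\}$ and $\{2,3\}$. Let $\eta=2^{-11}$. The weights $(a_{13},a_{23})$ equal $(1,\eta)$ in {\it mode 1} and $(\eta,1)$ in {\it mode 2}. Under any switching between the modes, the graph is $(1,\eta)$-UJSC. In each mode, (\ref{sys}) reads $\dot x=-\frac12\nabla Q(x)$, where
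\[
Q(x)=a_{13}|x_1-x_3|^2+a_{23}|x_2-x_3|^2+\sum_{i=1}^3|x_i|_{X_i}^2 .
\]
We write $Q_1$ for this function in mode 1.

Let $x_i=(u_i,v_i)$, $\bar u=(u_1+u_2+u_3)/3$ and $y=Y(\bar u)$. The vector $P_i(x_i)-x_i$ is normal to $X_i$, so it has the form $(SM_i^\top\xi_i,-\xi_i)$. Since the weights are symmetric,
\begin{equation}\label{ydot}
\dot y=\tfrac13S^2\big(M_1^\top\xi_1+M_2^\top\xi_2\big),\qquad|\xi_i|\le|x_i|_{X_i}.
\end{equation}

A {\it cascade} consists of the stages $k=1,\dots,n$, in this order. Stage $k$ lasts $\tau_k=1/(\varepsilon s_k^2)$, and it uses mode 1 for odd $k$ and mode 2 for even $k$. The following lemma is proved in the Appendix.

\begin{lem}\label{lcas}
Let $\varepsilon$ be sufficiently small, depending only on $n$. If $Q_1\le17$ and $|y^0|\ge1/2$ at the start of a cascade, then $R\ge3^n/2$ at its end.
\end{lem}

\noindent{\it Proof of Theorem \ref{sharp}(i).} Note that $|M_1e_0|=4$ and $M_2e_0=0$. Hence $r(0)\le4$ and $Q_1(0)\le16$. Also, $\theta_m=3^n/8$. In both examples all agents start at the origin.

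(a) Take $s_0=\varepsilon^{n+1}$. Since $M$ and $S$ are invertible, $X_0$ is the single point $z=(-e_0/s_0,0)$, and $\Delta(z)=1/s_0$. First run mode 1 for time $1/(12s_0^2)$, which exceeds $1$ for small $\varepsilon$. During this time $Q_1\le16$, so (\ref{ydot}) gives $|\dot y^0|\le16s_0^2/3$. Thus $y^0$ moves from $1$ by at most $4/9$. Then run a cascade. At its final time $t\ge1/(12s_0^2)$, Lemma \ref{lcas} gives
\[
R(t)\ge\frac{3^n}2\ge\frac{3^n}{2\sqrt{12}}\cdot\frac{\Delta(z)}{\sqrt t}\ge\theta_m\frac{\Delta(z)}{\sqrt t}.
\]

(b) Take $s_0=0$. The zeroth coordinate of $Y(u)$ is now always $1$, so $X_0=\emptyset$. The nonnegative quadratic function $\sum_i|z|_{X_i}^2$ attains its minimum, and therefore $0<r_\ast\le4$. By (\ref{gf}) with $\hat x=0$, a sufficiently long run of mode 1 brings $Q_1$ below $17$ from any state. Alternate such runs, each of length at least $1$, with cascades. Lemma \ref{lcas} gives $\limsup R(t)\ge3^n/2\ge\theta_mr_\ast$. \epf

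\subsection{Exponent and Connectivity}

\noindent{\it Proof of Theorem \ref{sharp}(ii).} Choose an even integer $k\ge2$ with $k/(2k-2)<\alpha$. Let $X_1=\{(a,b):b\ge a^k\}$ and $X_2=\{(a,b):b\le-a^k\}$, and start both agents at $(1,0)$. By symmetry, $x_1=(a,b)$ and $x_2=(a,-b)$ at all times. If $(a',b')=P_1(a,b)$, then
\[
(a,b)-(a',b')=\lambda\,(k(a')^{k-1},-1),\qquad\lambda\ge0,
\]
with $b'=(a')^k$ whenever $\lambda>0$. Thus $\dot b=-2b+\lambda$, so $b\ge0$. While $a>0$, we have $0<a'\le a$ and $\lambda\le a^k$, and therefore $-ka^{2k-1}\le\dot a\le0$. It follows that
\[
1\ge a(t)\ge(1+2k^2t)^{-1/(2k-2)},\qquad t\ge0 .
\]
Every point of $X_1$ has first coordinate at most $a/2$ or second coordinate at least $(a/2)^k$. Applying (\ref{hull}) to the midpoint $(a,0)$ gives $R(t)\ge(a(t)/2)^k$, and so $t^\alpha R(t)\to\infty$. \epf

\begin{remark}
In this example $|x_i(t)|_{X_0}\ge a(t)$, and $k$ can be arbitrarily large. So the distance to $X_0$ obeys no universal power law, which is why the rate is stated for the residual.
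\end{remark}

\noindent{\it Proof of Theorem \ref{sharp}(iii).} Choose $T>0$ with $\omega(T)\le1/2$, and let $\delta=1/(4N^2)$. If the graph is not $(T,\delta)$-UJSC, there are $t_0$ and a nonempty proper subset $\mathcal S\subset\V$ that no $\delta$-arc of $[t_0,t_0+T]$ enters. Working on a coordinate axis, take $X_i=[0,1]$ for $i\in\mathcal S$, $X_i=\{0\}$ for $i\notin\mathcal S$, and $x_i(t_0)=1$ for all $i$.

The states remain in $[0,1]$, so the projection term vanishes on $\mathcal S$. The function $h=\max_{i\in\mathcal S}(1-x_i)$ satisfies $h(t_0)=0$ and $\dot h\le\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}$. Hence $h(t_0+T)\le N^2\delta=1/4$, and (\ref{hull}) gives $R(t_0+T)\ge3/4$. This contradicts the hypothesis with $z=0$. \epf

\section{Conclusions}

Over uniformly jointly strongly connected graphs, the consensus and projection flow satisfies one estimate for all closed convex sets. It gives the optimal rate $o(t^{-1/2})$ for the residual when the sets intersect, and a constant-factor approximation when they do not. The worst-case constant is exponential in the dimension. The estimate also yields the conjectured ultimate bound for bounded optimal sets and for polyhedra. We have not determined the best base of the exponential as a function of the network parameters, and our value of $C$ is not optimized.

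\section*{Appendix}

\noindent{\bf A.1\; Proof of Lemma \ref{key}}
\medskip

Assume $\rho_n>0$ and put $\Lambda=2\beta$. Taking $y=y_{l-1}$ in (\ref{ka}) and using (\ref{kb}), we get
\begin{equation}\label{one}
\rho_l\le\Lambda\rho_{l-1},\qquad1\le l\le n .
\end{equation}
So all $\rho_l$ are positive. Let $\lambda_k=\Lambda^{-k}\rho_n$, and let $J\ge0$ be the largest integer with $\min_l\rho_l\le\lambda_J$. Then $\rho_n<\Lambda^{J+1}\rho_0$. Since $(4m+1)q+1\le6qm$, it suffices to prove $J\le(4m+1)q$. Suppose, to the contrary, that $J\ge(4m+1)q+1$.

\medskip
\noindent{\it Step 1:} We compare the last times at which $\rho_l$ lies below each level. For $0\le k\le J$, let $n_k$ be the largest $l\le n$ with $\rho_l\le\lambda_k$. Clearly $n=n_0>n_1$. For $k\ge1$, (\ref{one}) gives $\rho_{n_k}\ge\rho_{n_k+1}/\Lambda>\lambda_{k+1}$. Hence $n_0>n_1>\dots>n_J$. Put
\[
z_k=y_{n_k},\qquad E_k=\sum_{n_k<l\le n}\rho_l ,
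\]
and translate the coordinates so that $z_0=0$. Note that $E_0=0$, and $E_k\ge\rho_n$ for $k\ge1$.

Since $\rho_l>\lambda_k$ for $l>n_k$, we have
\begin{equation}\label{len2}
\lambda_k\le(n_i-n_k)\lambda_k\le E_k-E_i,\qquad0\le i<k\le J .
\end{equation}
Summing (\ref{ka}) over $n_k<l\le n_i$ therefore gives, for all $y$,
\begin{equation}\label{block}
|y-z_i|^2+(E_k-E_i)\le|y-z_k|^2+D_{n_k}+(E_k-E_i)\frac{F(y)}{\lambda_k}.
\end{equation}

First take $y=z_k$. Both $F(z_k)$ and $D_{n_k}$ are at most $\beta\lambda_k$, so (\ref{len2}) and (\ref{block}) give
\begin{equation}\label{up}
|z_k-z_i|^2\le2\beta(E_k-E_i),\qquad0\le i<k\le J .
\end{equation}
Next take $i=0$ and $y=z_j$, where $j>k\ge2$. Now $F(z_j)\le\beta\lambda_{k+1}=\lambda_k/2$ and $D_{n_k}\le\beta\lambda_2\le\rho_n/4\le E_k/4$. Thus
\begin{equation}\label{low}
|z_j|^2+E_k/4\le|z_j-z_k|^2,\qquad2\le k<j\le J .
\end{equation}

\medskip
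\noindent{\it Step 2:} We extract points whose norms at least double. By (\ref{low}) and (\ref{up}), $E_k/4\le|z_{k+1}-z_k|^2\le2\beta(E_{k+1}-E_k)$ for $2\le k<J$. For these $k$ it follows that
\begin{equation}\label{grow}
E_{k+1}\ge\Big(1+\frac1{8\beta}\Big)E_k,\qquad\max\{|z_k|^2,|z_{k+1}|^2\}\ge\frac{E_k}{16}.
\end{equation}
For $\nu=1,\dots,4m+1$, choose $k_\nu\in\{\nu q,\nu q+1\}$ such that $\zeta_\nu=z_{k_\nu}$ satisfies $|\zeta_\nu|^2\ge E_{\nu q}/16>0$. Since $q\ge2$, we have $2\le k_1<\dots<k_{4m+1}\le J$. By (\ref{grow}), the choice of $q$, and (\ref{up}) with $i=0$,
\[
|\zeta_{\nu+1}|^2\ge E_{(\nu+1)q}/16\ge8\beta E_{\nu q+1}\ge4|\zeta_\nu|^2 .
\]
For $\mu<\nu$, (\ref{low}) gives $2\langle\zeta_\mu,\zeta_\nu\rangle\le|\zeta_\mu|^2$. The Gram matrix $G$ of the unit vectors $\zeta_\nu/|\zeta_\nu|$ therefore satisfies
\begin{equation}\label{gram}
G_{\mu\nu}\le\frac{|\zeta_\mu|}{2|\zeta_\nu|}\le2^{-(\nu-\mu)-1},\qquad\mu<\nu .
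\end{equation}

\medskip
\noindent{\it Step 3:} We finish with the standard trace bound on the rank (see, e.g., \cite{alon}). By (\ref{gram}), the positive entries in each row of $G$ sum to at most $1+2\sum_{d\ge1}2^{-d-1}=2$. The sum of all entries of a Gram matrix is nonnegative, so $\sum_{\mu,\nu}|G_{\mu\nu}|\le4(4m+1)$. Since $G$ is symmetric with rank at most $m$, and $|G_{\mu\nu}|\le1$,
\[
(4m+1)^2=(\operatorname{tr}G)^2\le m\operatorname{tr}(G^2)\le m\sum_{\mu,\nu}|G_{\mu\nu}|\le4m(4m+1).
\]
This contradiction proves the lemma. \epf

\vspace{2mm}
\noindent{\bf A.2\; Proof of Lemma \ref{lcas}}
\medskip

All constants implied by $O(\cdot)$ depend only on $n$.

\medskip
\noindent{\it Step 1:} We establish bounds that hold throughout the cascade. The function $Q$ of the current mode is nonincreasing within a stage, and a switch multiplies it by at most $1/\eta$. Hence $Q=O(1)$. It follows that $|x_i-x_j|$ and $|x_i|_{X_i}$ are $O(1)$. Since $|v_3|=|x_3|_{X_3}$, also $v_i=O(1)$. Since $\|S\|\le\varepsilon$, we have $Y(u_i)=y+O(\varepsilon)$.

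The map $(u,v)\mapsto v-M_iY(u)$ is $(1+5\varepsilon)$-Lipschitz and vanishes on $X_i$. Thus $|v_i-M_iy|\le|x_i|_{X_i}+O(\varepsilon)$, and
\begin{equation}\label{My}
|M_iy|\le|x_i|_{X_i}+|x_i-x_3|+|x_3|_{X_3}+O(\varepsilon),\qquad i=1,2 .
\end{equation}
As $M=M_1+M_2$ is invertible, $y=O(1)$.

By (\ref{ydot}), $\dot y^j=O(s_j^2)$. If $k>j$, then $s_j\le\varepsilon s_k$, so $y^j$ changes by $O(s_j^2\tau_k)=O(\varepsilon)$ during stage $k$. Let $c_j$ be the value of $y^j$ at the end of the cascade. Then $y^j=c_j+O(\varepsilon)$ from the end of stage $j$ onward, and from the start when $j=0$. In particular, $|c_0|\ge\frac12-O(\varepsilon)$. Put $d_j=c_j-4c_{j-1}$ for $1\le j\le n$.

\medskip
\noindent{\it Step 2:} We estimate $d_k$ by a comparison state for stage $k$. Let $\tilde u$ and $\tilde y$ be the values of $\bar u$ and $y$ at the start of that stage, and set
\[
\hat y=(\tilde y^0,\dots,\tilde y^{k-1},4\tilde y^{k-1},0,\dots,0).
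\]
Define $\hat u^j=\tilde u^j$ for $j<k$ and $\hat u^j=\hat y^j/s_j$ for $j\ge k$. Then $Y(\hat u)=\hat y$, so $\hat x_i=(\hat u,M_i\hat y)$ lies in $X_i$. By Step 1, the distance from $\hat x$ to the state at the start of the stage is $O(1/s_k)$.

The components of $M\hat y$ are $d_j+O(\varepsilon)$ for $j<k$, $-16c_{k-1}+O(\varepsilon)$ for $j=k+1$, and zero otherwise. During stage $k$, component $k+1$ carries the weight $\eta$ in $Q(\hat x)=a_{13}|M_1\hat y|^2+a_{23}|M_2\hat y|^2$. Since $s_k^{-2}/\tau_k=\varepsilon$, inequality (\ref{gf}) shows that, at the end of the stage,
\[
Q\le\sum_{1\le j<k}d_j^2+256\,\eta\,c_{k-1}^2+O(\varepsilon).
\]
Let $i\in\{1,2\}$ have the parity of $k$, so that $a_{i3}=1$. At the same instant, (\ref{My}) and the Cauchy--Schwarz inequality give $d_k^2\le|M_iy|^2+O(\varepsilon)\le3Q+O(\varepsilon)$. Since $768\eta=3/8$, we obtain
\begin{equation}\label{rec}
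d_k^2\le3\sum_{1\le j<k}d_j^2+\tfrac38c_{k-1}^2+O(\varepsilon).
\end{equation}

\medskip
\noindent{\it Step 3:} We show by induction that $|d_k|\le|c_{k-1}|$, which implies $|c_k|\ge3|c_{k-1}|$. If this holds for all indices below $k$, then
\[
\sum_{1\le j<k}d_j^2\le c_{k-1}^2\sum_{l\ge1}9^{-l}=\tfrac18c_{k-1}^2 .
\]
So (\ref{rec}) gives $d_k^2\le\frac34c_{k-1}^2+O(\varepsilon)$. For small $\varepsilon$ this is at most $c_{k-1}^2$, because $|c_{k-1}|\ge|c_0|\ge\frac12-O(\varepsilon)$.

Therefore $|c_n|\ge3^n/2-O(\varepsilon)$. At the end of the cascade, the last component of $My$ is $-4c_n$, so (\ref{My}) gives $4|c_n|\le2R+O(\varepsilon)$. Hence $R\ge3^n-O(\varepsilon)\ge3^n/2$. \epf

\end{document}
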